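# STATE CONSTRAINT MULTIPLIERS IN AGE-STRUCTURED CONTROL: THE ROLE OF THE MAXIMAL AGE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask which measures can be multipliers of state constraints that aggregate, at each time, the solution of an age-structured parabolic equation over all ages. We take compatible $C^{1,1}$ data, smooth weights and prescribed births, and assume a controllability condition at the maximal age $A$. Then every Pontryagin minimum has a multiplier that is absolutely continuous on the open time interval, whatever the order of the constraints and without convexity of the cost. Its density is locally square integrable away from finitely many times. If the weights carry a factor $(A-a)^\gamma$, we obtain instead, away from the same times, an energy estimate that excludes atoms for $\gamma\le 1/2$. For a heat equation this is sharp: a capacity characterizes the compact sets of interior times that multipliers can charge. Renewal birth laws are covered under additional assumptions. Two examples show that the exponent $2$ is optimal and that local optimality in $L^\infty$ is not enough.

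**Keywords.** Age-structured systems, state constraints, regularity of multipliers, parabolic equations, capacity

**AMS subject classifications.** 49K20, 49N60, 92D25, 31A15

## 1. INTRODUCTION

Maximum principles for age-structured systems are well established [9, 12]. For mixed state-control constraints, regular multipliers were obtained in [19]. Pure state constraints have measures as multipliers, and the existence of a density is sometimes postulated, as in [22]. Bonnans and Gianatti [6] considered an abstract parabolic age-structured equation under the constraints

$$\int_0^A(\xi_i(a),y(t,a))_H\,da\le M_i,\qquad t\in[0,T].$$

They derived optimality conditions with measures $\mu_i$ on $[0,T]$ and showed that a modified costate is regular. They did not study the regularity of the $\mu_i$.

Without age structure, this regularity depends on the *order* of the constraint, that is, the number of time derivatives needed for the control to appear. For first order constraints and strongly convex problems the multiplier has a bounded density [13]; see [4, 20] for extensions and [1, 3] for Hölder estimates. At higher orders atoms occur [14]. The order is defined for integral equations in [5]. Atoms are excluded for certain integral constraints on the heat and Stokes equations in [7, 15], and an $H^{-1}$ estimate for elliptic problems is proved in [11].

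We show that with age structure, regularity can come from the maximal age, regardless of the order along the characteristics. The time derivative of the constraint contains the outflow $(\xi_i(A),y(t,A))_H$. At each instant this term belongs to a different cohort, so it acts like a control. To measure the effect we multiply the weights by $(A-a)^\gamma$, with $\gamma\ge0$.

Theorem 4.2 gives the middle column of the following table. It assumes smooth compatible data and the controllability condition of Definition 4.1. It applies to the multipliers for which almost every cohort is globally optimal, and these exist at every Pontryagin minimum. Renewal requires a further condition on the birth rate. The last column is Theorem 5.1, which concerns a heat equation whose constraint has infinite order along the characteristics.

| Exponent | Multiplier, locally in $(0,T)$ minus a finite set | Compact subsets of $(0,T)$ that can be charged |
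|---|---|---|
| $\gamma=0$ | $L^2$ density | positive Lebesgue measure |
| $0<\gamma<1/2$ | finite Riesz $(1-2\gamma)$-energy | positive Riesz $(1-2\gamma)$-capacity |
| $\gamma=1/2$ | finite logarithmic energy | positive logarithmic capacity |
| $\gamma>1/2$ | no restriction | all nonempty ones |

For $\gamma=0$, absolute continuity also holds at the exceptional times. By contrast, for the same heat equation without age structure, every finite nonnegative measure with compact support in $(0,T)$ is a multiplier for smooth data (Remark 5.2). We know of no earlier regularity theorem for the multipliers of [6].

Two ideas are borrowed. Mixing cohorts is the convexification of Aumann and Perles [2], in the form of diffuse perturbations [16]. Estimating a dual variable by a change of time goes back to Brenier [8], and was used for density constraints in [10]. Here the change of time also relabels the cohorts, and the coercivity comes from their exit.

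Section 2 states the problem, and Section 3 decomposes it into cohorts. The regularity theorem is proved in Section 4. Sections 5 and 6 show its sharpness. The Appendix contains the parabolic estimates.

## 2. OPTIMAL CONTROL PROBLEM

We work with a separable Gelfand triple $(V,H,V^*)$, a separable Banach space $U$ and a nonempty closed convex set $K\subset U$. Fix $0<A<T$, $\gamma\ge0$ and $D:=(0,T)\times(0,A)$. The problem is to minimize, over $u\in L^\infty(D;K)$,

$$J(u):=\int_D\ell(t,a,u,y)\,da\,dt+\int_0^Ah_0(y(T,a))\,da+\int_0^Th_1(y(t,A))\,dt, \tag{1}$$

where

$$\begin{cases}y_t+y_a+\mathcal A(t,a,u)y=f(t,a,u),\\ y(0,a)=y_0(a),\\ y(t,0)=B(t):=y_1(t)+\int_0^A(A-a)^\gamma c(a)y(t,a)\,da,\end{cases} \tag{2}$$

subject to

$$G_i(u)(t):=\int_0^A(A-a)^\gamma(\xi_i(a),y(t,a))_H\,da-M_i(t)\le0,\quad t\in[0,T],\ i=1,\dots,r. \tag{3}$$

The control problem of [6] has $c=0$, which we call the case of *prescribed births*. The factor $(A-a)^\gamma$ is proportional to the survival function of the mortality rate $\gamma/(A-a)$. When $\xi_i(A)\ne0$, the weight in (3) satisfies hypothesis (H8) of [6] exactly for $\gamma=0$ and $\gamma>1/2$, the two extreme rows of the table.

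We call a map *regular* if it is differentiable and, together with its derivative, bounded and Lipschitz on bounded sets. Put $E:=\mathbb R^r\times H$ and

$$\Xi(a)y:=\big(\langle y,\xi_1(a)\rangle_V,\dots,\langle y,\xi_r(a)\rangle_V,\ c(a)y\big)\in E.$$

The following assumptions hold throughout.

- **(H1)** The maps $\mathcal A:\bar D\times U\to L(V,V^*)$, $f:\bar D\times U\to V^*$, $\ell:\bar D\times U\times H\to\mathbb R$ and $h_0,h_1:H\to\mathbb R$ are regular. So are the $H$-valued functions $y_0,y_1$ and the bounds $M_i$. For $u$ in a bounded set there are $c_1,c_2>0$ with $\langle\mathcal Av,v\rangle_V\ge c_1\|v\|_V^2-c_2\|v\|_H^2$.
- **(H2)** $\xi_i\in C^3([0,A];V)$ and $c\in C^3([0,A];L(V^*,H))$. The operator $\Xi(a)\mathcal A(t,a,u)$ extends to an element of $L(H,E)$ that is a regular function of $(t,a,u)$.
- **(H3)** $y_0(0)=y_1(0)+\int_0^A(A-a)^\gamma c(a)y_0(a)\,da$.

For the Dirichlet Laplacian, (H2) essentially asks that $\xi_i(a)\in H^2\cap H^1_0$. It allows a scalar fertility rate when $V=H$, and a smooth dispersal kernel when there is diffusion. A scalar fertility rate combined with diffusion is not covered.

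## 3. DECOMPOSITION INTO COHORTS

In this section we rewrite the problem along the characteristics and derive the optimality condition used later.

**3.1. State of a cohort.** We label the characteristic through $(t,a)$ by $\tau:=t+A-a\in(0,T+A)$, the date at which this cohort reaches age $A$. The cohort is present during

$$I_\tau:=[\alpha_\tau,\omega_\tau],\qquad \alpha_\tau:=(\tau-A)_+,\quad\omega_\tau:=\min(\tau,T).$$

Along it, $a$ stands for $t-\tau+A$. For $v\in L^\infty(I_\tau;K)$ and $b\in H$, let $Y=Y_\tau[v,b]$ solve

$$\dot Y+\mathcal A(t,a,v)Y=f(t,a,v),\qquad Y(\alpha_\tau)=b. \tag{4}$$

With $h=h_1$ for $\tau<T$ and $h=h_0$ for $\tau>T$, the cost and the output of the cohort are

$$\mathcal C_\tau[v,b]:=\int_{I_\tau}\ell(t,a,v,Y)\,dt+h(Y(\omega_\tau)),\qquad\Gamma_\tau[v,b](t):=\Xi(a)Y(t).$$

We have $\dot\Gamma_\tau=q(t,a,v,Y)$, where $q:=(\dot\Xi-\Xi\mathcal A)y+\Xi f$ is regular by (H2). By Proposition A.1, the outputs are uniformly Lipschitz for bounded $(v,b)$.

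Let $u_\tau$ be the restriction of $u$ to the characteristic. As in [6, Theorem 3.7], the state along it is $Y_\tau[u_\tau,b_\tau]$, where $b_\tau:=y_0(A-\tau)$ for $\tau\le A$ and $b_\tau:=B(\tau-A)$ otherwise. Thus

$$J(u)=\int_0^{T+A}\mathcal C_\tau[u_\tau,b_\tau]\,d\tau, \tag{5}$$

$$Z(t):=\int_t^{t+A}(\tau-t)^\gamma\,\Gamma_\tau[u_\tau,b_\tau](t)\,d\tau=\big(G(u)+M,\ B-y_1\big)(t). \tag{6}$$

The last component of (6) is a linear Volterra equation for $B$ with bounded kernel, so it has a unique bounded solution. The kernel $x^\gamma\mathbf 1_{[0,A]}(x)$ has bounded variation. Hence $Z$ is Lipschitz, with a constant depending only on bounds for $u$ and $b$. By (H3), $\tau\mapsto b_\tau$ is Lipschitz on $[0,T+A]$.

**3.2. Optimality condition.** A feasible control $\bar u$ is a *Pontryagin minimum* if, in every ball of $L^\infty$ containing it, it is a local solution for the $L^1$ distance. Global solutions have this property. From now on $b_\tau,B,Z,G,Y_\tau,\mathcal C_\tau,\Gamma_\tau$, written without a control, refer to $\bar u$.

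*Definition 3.1.* Let $\beta\in\{0,1\}$ and $\psi\in L^\infty(0,T;H)$. Let $\mu=(\mu_i)$ be finite nonnegative measures on $[0,T]$, with $(\beta,\mu)\neq0$ and $\int G_i\,d\mu_i=0$. Set $d\nu:=(d\mu,\psi\,dt)$ and

$$\mathcal L_\tau[v,b]:=\beta\,\mathcal C_\tau[v,b]+\int_{I_\tau}(\tau-t)^\gamma\,\Gamma_\tau[v,b](t)\cdot d\nu(t).$$

We call $(\beta,\mu,\psi)$ a *cohort multiplier* at the feasible control $\bar u$ if, for a.a. $t$ and $\tau$,

$$\psi(t)=\nabla_b\mathcal L_{t+A}[\bar u_{t+A},b_{t+A}], \tag{7}$$

$$\bar u_\tau\ \text{ minimizes }\ \mathcal L_\tau[\,\cdot\,,b_\tau]\ \text{ over }L^\infty(I_\tau;K). \tag{8}$$

**Proposition 3.2.** *Every Pontryagin minimum has a cohort multiplier.*

*Proof.* Take finitely many controls $u^k$ and numbers $\lambda_k\ge0$, $k\ge1$. For small $s>0$ put $u^0:=\bar u$, $\lambda_k^s:=s\lambda_k$ and $\lambda^s_0:=1-s\sum_k\lambda_k$. In (5)-(6), replace the cost and the output of each cohort by their averages over the $u^k_\tau$ with weights $\lambda^s_k$. This defines $b^s,J^s,Z^s,G^s$.

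The coefficients of the averaged Volterra equation are affine in $s$. So these quantities are differentiable at $s=0$ in the uniform norm, with derivatives $\hat b,\hat J,\hat Z,\hat G$. We have $\hat b_\tau=0$ for $\tau\le A$, $\hat Z(t)=(\hat G(t),\hat b_{t+A})$, and

$$\hat J=\int_0^{T+A}\Big(\sum_k\lambda_k\big(\mathcal C_\tau[u^k_\tau,b_\tau]-\mathcal C_\tau\big)+D_b\mathcal C_\tau\,\hat b_\tau\Big)d\tau, \tag{9}$$

with the analogous formula for $\hat Z$. All of them are linear in $(\lambda_k)$. Hence the pairs $(\hat J,\hat G)$ form a convex cone $\mathcal S\subset\mathbb R\times C([0,T])^r$.

Cut $(0,T+A)$ into $n$ equal intervals, and each of these into pieces with proportions $\lambda^s_k$. Let $u^{s,n}_\tau:=u^k_\tau$ on the $k$-th pieces, so that $\|u^{s,n}-\bar u\|_{L^1}\le Cs$. As $n\to\infty$, the indicator of the $k$-th pieces tends weakly-$*$ to $\lambda_k^s$. With the initial states $b^s$ kept fixed, the integrals (5)-(6) for $u^{s,n}$ therefore tend to $J^s$ and $Z^s(t)$. The convergence is uniform in $t$, by the uniform Lipschitz bound. Thus $b^s$ solves the Volterra equation of $u^{s,n}$ up to a residual tending to zero. Grönwall's lemma gives $(J,G)(u^{s,n})\to(J^s,G^s)$.

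It follows that $\mathcal S$ does not meet the open convex set

$$\mathcal N:=\{(j,g):\ j<0,\ \ G_i+g_i<0\text{ on }[0,T]\text{ for all }i\}.$$

Otherwise, for small $s$, we would have $J^s<J(\bar u)$ and $G^s=(1-s)G+s(G+\hat G)+o(s)<0$. For large $n$ the controls $u^{s,n}$ would then contradict the minimality of $\bar u$.

By separation there is $(\beta,\mu)\ne0$ such that $\beta j+\int g\cdot d\mu$ is nonnegative on $\mathcal S$ and nonpositive on $\mathcal N$. The latter property gives $\beta\ge0$, $\mu\ge0$ and $\int G\cdot d\mu=0$. Normalize $\beta$, and define $\psi$ by (7), which is a backward linear Volterra equation with bounded kernel. Computing $\beta\hat J+\int\hat Z\cdot d\nu$ from (9), we see that the terms in $\hat b$ cancel by (7). For every control $u$ we obtain

$$\int_0^{T+A}\big(\mathcal L_\tau[u_\tau,b_\tau]-\mathcal L_\tau[\bar u_\tau,b_\tau]\big)\,d\tau\ge0.$$

Let $v$ be a step function of $t$, with rational breakpoints and values in a countable dense subset of $K$. Taking $u_\tau\in\{v,\bar u_\tau\}$ shows that $\mathcal L_\tau[v,b_\tau]\ge\mathcal L_\tau[\bar u_\tau,b_\tau]$ for a.a. $\tau$. Every element of $L^\infty(I_\tau;K)$ is a bounded a.e. limit of such functions. By Proposition A.1, $\mathcal L_\tau$ is continuous under this convergence, and (8) follows. $\square$

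*Remark 3.3.* Let $c=0$. Then $\psi$ plays no role, and (8) says that $\bar u$ minimizes the Lagrangian $\beta J+\int G\cdot d\mu$. In particular $(\beta,\mu)$ is a *Lagrange multiplier*: it satisfies the first order condition of [6, Theorem 4.5]. The converse holds when the Lagrangian is convex.

## 4. REGULARITY OF THE MULTIPLIERS

This section states and proves the main theorem.

**4.1. Main result.** We need the cohorts that leave near a given time to be able to move their final outputs in both directions.

*Definition 4.1.* The *exit condition* holds at $t_0\in(0,T)$ if there is $\eta>0$ with the following property. For a.a. $\tau\in(0,T)$ with $|\tau-t_0|<\eta$, there is $w_\tau\in L^\infty(I_\tau;U)$ such that $\|w_\tau\|_\infty\le1$, $\bar u_\tau\pm w_\tau\in K$ a.e., and

$$(\xi_i(A),z_\tau(\tau))_H\ge\eta\quad\text{whenever }G_i(t_0)=0. \tag{10}$$

Here $z_\tau$ is the derivative of $Y_\tau[\bar u_\tau+sw_\tau,b_\tau]$ at $s=0$.

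This is a positive linear independence condition, in the spirit of [20]. It involves the whole life of a cohort and does not restrict the order of the constraints.

For $\gamma>0$ define

$$k_\gamma(x):=\begin{cases}|x|^{2\gamma-1},&\gamma<1/2,\\ 1+\log^+(1/|x|),&\gamma=1/2,\\ 1,&\gamma>1/2.\end{cases}$$

For fixed $\rho>0$ and $|x|\le T$, splitting the integral at $s=\min(|x|,\rho)$ gives the two-sided estimate

$$\int_0^\rho s^{\gamma-1}(s+|x|)^{\gamma-1}ds\asymp k_\gamma(x). \tag{11}$$

A nonnegative measure $\varrho$ has *finite $\gamma$-energy* if $\iint k_\gamma(t-t')\,d\varrho(t)\,d\varrho(t')<\infty$. For $\gamma=0$ the term means that $\varrho$ has an $L^2$ density. For $\gamma\le1/2$ such a measure has no atoms.

Let $\Sigma:=A\mathbb Z\cup(T+A\mathbb Z)$. We use two further conditions.

- **(B)** The derivative $\dot B$ of the birth rate has bounded variation in $H$.
- **(O)** The function $\dot\Gamma_\tau$ is Lipschitz on $I_\tau$, uniformly in $\tau$.

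Condition (B) always holds for prescribed births; for renewal see Proposition 4.7. Condition (O) is the typical situation for constraints of order at least two.

**Theorem 4.2.** *Assume (H1)-(H3). Let $(\beta,\mu,\psi)$ be a cohort multiplier at a feasible control, and let the exit condition hold at $t_0\in(0,T)$.*

*(i) Assume (B), and either $t_0\notin\Sigma$ or (O). Then the restriction of each $\mu_i$ to some neighborhood of $t_0$ has finite $\gamma$-energy.*

*(ii) If $\gamma=0$, then $\mu(\{t_0\})=0$. If moreover (B) holds, then $\mu$ is absolutely continuous near $t_0$.*

Nothing is claimed at $0$ or $T$. We do not know whether (B) or the exceptional set $\Sigma$ can be removed in general.

**4.2. Change of time.** Fix a compact interval $N\subset(0,T)\cap(t_0-\eta,t_0+\eta)$, centered at $t_0$, on which the constraints inactive at $t_0$ stay inactive. Let $\delta\in(0,A)$, and let $\zeta\in C^\infty(\mathbb R;[0,1])$ be supported in $[\delta,T-\delta]\cup[T+\delta,T+A-\delta]$. For small $\varepsilon>0$ the maps

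$$\vartheta^\pm(t):=t\pm\varepsilon\zeta(t)$$

are diffeomorphisms fixing $0$, $T$ and $T+A$. We write

$$\tau^\pm:=\vartheta^\pm(\tau),\qquad\mathsf Dg:=g\circ\vartheta^++g\circ\vartheta^--2g.$$

The symbols $O$ and $o$ are uniform in $t$ and $\tau$, but may depend on $\zeta$ and $\delta$. Constants written $C$ do not depend on $\zeta$ or $\delta$.

**Lemma 4.3.** *If $g$ is bounded and measurable, then $\int_0^{T+A}\mathsf Dg=O(\varepsilon^2)$. If $g$ is Lipschitz on $[0,T]$ or $[0,T+A]$, with values in a Hilbert space, then $\|\mathsf Dg\|_{L^1}=o(\varepsilon)$. This improves to $O(\varepsilon^2)$ if $\dot g$ has bounded variation.*

*Proof.* The first claim follows by changing variables, since $(\vartheta^\pm)^{-1}=\vartheta^\mp+O(\varepsilon^2)$ in $C^1$. For the others, write

$$\mathsf Dg(t)=\zeta(t)\int_0^\varepsilon\big[\dot g(t+s\zeta(t))-\dot g(t-s\zeta(t))\big]ds.$$

The bracket tends to zero in $L^1$ as $s\to0$. Its $L^1$ norm is $O(s)$ when $\dot g$ has bounded variation. $\square$

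The map $\vartheta^\pm$ sends $\omega_\tau$ to $\omega_{\tau^\pm}$, but it may miss the birth date $\alpha_{\tau^\pm}$. To correct this, take $\chi\in C_c^\infty((-\delta/2,\delta/2);[0,1])$ with $\chi(0)=1$, and set

$$\kappa_\tau^\pm:=\alpha_{\tau^\pm}-\vartheta^\pm(\alpha_\tau),\qquad\theta_\tau^\pm(t):=\vartheta^\pm(t)+\kappa^\pm_\tau\chi(t-\alpha_\tau).$$

Then $|\kappa^\pm_\tau|\le2\varepsilon$, $\kappa_\tau^++\kappa_\tau^-=\mathsf D\alpha(\tau)$, and

$$\kappa^\pm_\tau=\begin{cases}0&\text{if }\tau<A-\varepsilon\text{, or if }\zeta(\tau)=\zeta(\alpha_\tau)=0,\\ \pm\varepsilon(\zeta(\tau)-\zeta(\tau-A))&\text{if }\tau>A+\varepsilon.\end{cases} \tag{12}$$

In particular $\kappa_\tau^\pm=0$ when $|I_\tau|<\delta$. For small $\varepsilon$, therefore, $\theta_\tau^\pm$ is a diffeomorphism of $\mathbb R$ that maps $I_\tau$ onto $I_{\tau^\pm}$ and moves points by at most $3\varepsilon$.

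With the convention $x_+^0=\mathbf 1_{\{x\ge0\}}$, define

$$P(\tau):=\int_{[0,T]}(\tau-t)^\gamma_+\,d\mu(t),\qquad\langle g\rangle_\tau:=\int_{[0,T]}(\tau-t)_+^\gamma\,g(t)\cdot d\nu(t).$$

We shall estimate $d^\pm:=P(\tau^\pm)-P(\tau)$, in the $\ell^1$ norm of $\mathbb R^r$. Since $P$ is nondecreasing, we have $\pm d^\pm\ge0$ and $\int_0^{T+A}|d^\pm|\,d\tau=O(\varepsilon)$. In Sections 4.2-4.5, functions defined on $I_\tau$ are extended continuously by constants.

**Lemma 4.4.** *If $g:I_\tau\to E$ is $L$-Lipschitz and $g(\alpha_\tau)=0$, then*

$$\langle g\circ(\theta^\pm_\tau)^{-1}\rangle_{\tau^\pm}-\langle g\rangle_\tau=\sum_{i=1}^rg_i(\omega_\tau)\,d_i^\pm+O(L\varepsilon).$$

*Proof.* The constant function $g(\omega_\tau)$ produces the right-hand side, because $\tau\mapsto\int_0^T(\tau-t)^\gamma_+\psi(t)\,dt$ is Lipschitz. The rest, $\tilde g:=g-g(\omega_\tau)$, satisfies

$$|\tilde g\circ(\theta_\tau^\pm)^{-1}-\tilde g|\le3L\varepsilon,\qquad|\tilde g(t)|\le L(\tau-t)_+.$$

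It contributes $O(L\varepsilon)$, since $x_+|(x+s)_+^\gamma-x_+^\gamma|\le C|s|$ for bounded $x,s$. This last inequality is clear for $x\le2|s|$, and follows from the mean value theorem otherwise. $\square$

**4.3. Estimate for one cohort.** Put $g_\tau:=\Gamma_\tau-\Gamma_\tau(\alpha_\tau)$ and

$$\phi(\tau):=\beta\,\mathcal C_\tau+\langle g_\tau\rangle_\tau,\qquad\mathcal T^\pm_\tau:=\langle g_\tau\circ(\theta^\pm_\tau)^{-1}\rangle_{\tau^\pm}-\langle g_\tau\rangle_\tau.$$

The function $\phi$ is bounded and measurable. The initial output $\Gamma_\tau(\alpha_\tau)$ does not depend on the control of the cohort. By (8), $\bar u_\tau$ therefore minimizes the expression defining $\phi(\tau)$, for a.a. $\tau$.

**Lemma 4.5.** *There is $\eta_0>0$, independent of $\zeta$ and $\delta$, such that for small $\varepsilon$ and a.a. $\tau$,*

$$\eta_0\mathbf 1_N(\tau)|d^+|^2\le\mathcal T_\tau^++\mathcal T_\tau^--\mathsf D\phi(\tau)+O\big(\varepsilon^2+\varepsilon|d^+|+\varepsilon|d^-|+|\mathsf D\alpha(\tau)|+\|\mathsf Db(\tau)\|_H\big). \tag{13}$$

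*Proof.* Put $w_\tau:=0$ for $\tau\notin N$. Write $(\theta,\tau')$ for $(\theta^\pm_\tau,\tau^\pm)$, and let $|s|\le1$. We give the cohort $\tau'$ the admissible control $(\bar u_\tau+sw_\tau)\circ\theta^{-1}$. Its state, composed with $\theta$, is the solution $X$ on $I_\tau$ of

$$\dot X+\dot\theta\,\mathcal A\,X=\dot\theta f,\qquad X(\alpha_\tau)=b_{\tau'},$$

where the data are evaluated at $(\theta,\theta-\tau'+A,\bar u_\tau+sw_\tau)$. Consider the parameter

$$\pi:=(\theta-\mathrm{id},\ \tau'-\tau,\ b_{\tau'}-b_\tau,\ s)\in C^1(I_\tau)\times\mathbb R\times H\times\mathbb R.$$

The cost of this control is $\mathcal C(\pi)$, and its output minus the initial output is $g(\pi)\circ\theta^{-1}$, where

$$\mathcal C(\pi):=\int_{I_\tau}\dot\theta\,\ell\,dt+h(X(\omega_\tau)),\qquad g(\pi)(t):=\int_{\alpha_\tau}^t\dot\theta\,q\,dt'.$$

By (H1), (H2) and Lemma A.2, there are linear maps $\mathcal C'$ and $g'$, of norm at most $C$, such that

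$$|\mathcal C(\pi)-\mathcal C_\tau-\mathcal C'\pi|+\|g(\pi)-g_\tau-g'\pi\|_{W^{1,\infty}(I_\tau)}\le C|\pi|^2.$$

These maps depend only on $\tau$, $\bar u_\tau$ and $w_\tau$. Let $\Lambda\pi:=\beta\,\mathcal C'\pi+\langle g'\pi\rangle_\tau$. The optimality of the cohorts $\tau^\pm$ and Lemma 4.4 give

$$\phi(\tau^\pm)-\phi(\tau)\le\mathcal T^\pm_\tau+\Lambda\pi^\pm+\sum_i(g'\pi^\pm)_i(\omega_\tau)\,d_i^\pm+C|\pi^\pm|^2+O(\varepsilon|\pi^\pm|). \tag{14}$$

Write $\pi^\pm=\pi_0^\pm+s^\pm e$, with $e:=(0,0,0,1)$. Then $|\pi_0^\pm|=O(\varepsilon)$ and

$$\pi_0^++\pi_0^-=\big(\mathsf D\alpha(\tau)\chi(\cdot-\alpha_\tau),\ 0,\ \mathsf Db(\tau),\ 0\big).$$

Moreover $\Lambda e=0$, because the cohort $\tau$ is optimal and both signs of $s$ are admissible.

Choose $s^\pm:=\mp\sigma\mathbf 1_N(\tau)|d^\pm|$, where $\sigma>0$ and $\sigma|P(T+A)|\le1$. For $\tau\in N$ we have $(g'e)_i(\omega_\tau)=(\xi_i(A),z_\tau(\tau))_H$, which is at least $\eta$ if $G_i(t_0)=0$. For the other indices $\mu_i$ vanishes near $N$, so $d_i^\pm=O(\varepsilon)$. Hence

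$$s^\pm\sum_i(g'e)_i(\omega_\tau)\,d^\pm_i\le-\sigma\eta\,\mathbf 1_N(\tau)|d^\pm|^2+O(\varepsilon|d^\pm|).$$

The quadratic term in (14) is at most $2C\sigma^2\mathbf 1_N(\tau)|d^\pm|^2+O(\varepsilon^2)$. Take $\sigma\le\eta/(4C)$ and add the two inequalities (14). This gives (13) with $\eta_0:=\sigma\eta/2$. $\square$

Inequality (13) does not contain $w_\tau$, so no measurable selection is needed.

**4.4. Summation over the cohorts.** The correction at birth produces the term

$$R_\varepsilon:=\int_0^{T+A}\!\!\int_{[0,T]}\Upsilon(\tau,t)\cdot d\nu(t)\,d\tau,$$

where

$$\Upsilon(\tau,t):=\sum_\pm(\tau^\pm-t)_+^\gamma\Big[g_\tau\big((\theta_\tau^\pm)^{-1}(t)\big)-g_\tau\big((\vartheta^\pm)^{-1}(t)\big)\Big],\qquad|\Upsilon|\le C\varepsilon. \tag{15}$$

**Lemma 4.6.** *We have*

$$\eta_0\int_N|P(\tau+\varepsilon\zeta(\tau))-P(\tau)|^2\,d\tau\le R_\varepsilon+o(\varepsilon). \tag{16}$$

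*Under (B), the term $o(\varepsilon)$ can be replaced by $O(\varepsilon^2)$.*

*Proof.* We integrate (13). Lemma 4.3 handles all terms except $\mathcal T^\pm_\tau$. Let $\zeta[\tau,t]:=(\zeta(\tau)-\zeta(t))/(\tau-t)$, which is smooth, and define on $[0,T]$ the Lipschitz functions

$$Z_0(t):=\int_0^{T+A}(\tau-t)^\gamma_+g_\tau(t)\,d\tau,\qquad Z_1(t):=\int_0^{T+A}(\tau-t)^\gamma_+\zeta[\tau,t]\,g_\tau(t)\,d\tau.$$

Since $\tau^\pm-\vartheta^\pm(t)=(\tau-t)(1\pm\varepsilon\zeta[\tau,t])$, we have

$$\int_0^{T+A}(\tau^\pm-\vartheta^\pm(t))_+^\gamma\,g_\tau(t)\,d\tau=Z_0(t)\pm\gamma\varepsilon Z_1(t)+O(\varepsilon^2).$$

Replace $t$ by $(\vartheta^\pm)^{-1}(t)=\vartheta^\mp(t)+O(\varepsilon^2)$, add the two identities and integrate against $\nu$. The terms in $Z_1$ add up to $O(\varepsilon^2)$, so

$$\int_0^{T+A}(\mathcal T_\tau^++\mathcal T^-_\tau)\,d\tau=R_\varepsilon+\int_{[0,T]}\mathsf DZ_0\cdot d\nu+O(\varepsilon^2).$$

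By (6),

$$Z_0=(G,B)+(M,-y_1)-m,\qquad m(t):=\int_0^Ax^\gamma\,\Gamma_{t+x}(\alpha_{t+x})\,dx.$$

The map $\tau\mapsto\Gamma_\tau(\alpha_\tau)=\Xi((A-\tau)_+)b_\tau$ is Lipschitz. Thus $\dot m$ is the convolution of a bounded function with a kernel of bounded variation, and $m\in C^{1,1}$. So $M$, $y_1$ and $m$ contribute $O(\varepsilon^2)$.

The contribution of $B$ is at most $\|\psi\|_\infty\|\mathsf DB\|_{L^1}$, which Lemma 4.3 estimates. Finally, $\int\mathsf DG\cdot d\mu\le0$, because $G\le0$ and $\int G\cdot d\mu=0$. $\square$

**4.5. Proof of Theorem 4.2.** In all cases we take $\zeta=1$ near $t_0$. For (i), we first choose $\zeta$ so that $R_\varepsilon=O(\varepsilon^2)$.

*Case $t_0\notin\Sigma$.* Take $\delta<\operatorname{dist}(t_0,\Sigma)$. Let $\zeta$ be $A$-periodic on $[0,T+A]$ and zero within distance $\delta$ of $\Sigma$. By (12), $\kappa_\tau^\pm=0$ for all $\tau$, and $R_\varepsilon=0$.

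*Case (O).* Take any $\zeta$ as in Section 4.2, equal to $1$ near $t_0$. If $\Upsilon(\tau,t)\neq0$, then one of $\kappa_\tau^\pm$ is nonzero and $|t-\alpha_\tau|\le\delta/2+\varepsilon$. Hence $\tau\ge A-\varepsilon$ and $\tau-t\ge\omega_\tau-t\ge\delta/4$. We may therefore replace both weights in (15) by $(\tau-t)^\gamma$, at a cost $O(\varepsilon^2)$.

Suppose in addition that $\tau>A+\varepsilon$ and $|t-\alpha_\tau|>3\varepsilon$. By (12), each of the pairs $(\theta^\pm_\tau)^{-1}(t)$ and $(\vartheta^\pm)^{-1}(t)$ has sum $2t+O(\varepsilon^2)$. By (O), $g_\tau$ is uniformly $C^{1,1}$ on $[t-3\varepsilon,t+3\varepsilon]$. So $\Upsilon=O(\varepsilon^2)$. For fixed $t$, the remaining $\tau$ have measure $O(\varepsilon)$, and there $|\Upsilon|\le C\varepsilon$. Fubini's theorem gives $R_\varepsilon=O(\varepsilon^2)$.

In both cases, (16) bounds the difference quotients of $P$ in $L^2$. Thus $P\in H^1(t_0-2\rho,t_0+2\rho)$ for some $\rho>0$. For $\gamma=0$ this proves (i). For $\gamma>0$ we have

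$$\dot P_i(\tau)=\gamma\int_{[0,\tau)}(\tau-t)^{\gamma-1}d\mu_i(t).$$

With $N':=[t_0-\rho,t_0+\rho]$, Tonelli's theorem gives

$$\int_{t_0-2\rho}^{t_0+2\rho}\dot P_i^2\,d\tau\ge\gamma^2\int_{N'}\!\int_{N'}\!\int_0^\rho s^{\gamma-1}(s+|t-t'|)^{\gamma-1}ds\,d\mu_i(t)\,d\mu_i(t'),$$

and (i) follows from (11).

For (ii), let $\zeta$ be supported in $[t_0-\rho,t_0+\rho]$, with $\rho$ small. By (12), $\kappa^\pm_\tau$ vanishes outside a set of measure at most $4\rho$. So $|R_\varepsilon|\le C\rho\varepsilon$ by (15). The values $\tau\in(t_0-\varepsilon,t_0)$ contribute at least $\eta_0\varepsilon|\mu(\{t_0\})|^2$ to the left-hand side of (16). Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $\rho\to0$. We obtain $\mu(\{t_0\})=0$.

The exit condition persists at times close to $t_0$. Under (B), part (i) thus gives a density on a punctured neighborhood of $t_0$. As $t_0$ carries no mass, $\mu$ is absolutely continuous near $t_0$. $\square$

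**4.6. Renewal without diffusion.** We verify (B) for a standard class of models.

**Proposition 4.7.** *Let $V=H$ and $c(A)=0$. Let $\mathcal A$ and $f$ be affine in $u$, and let $\ell$ be strongly convex in $u$, uniformly on bounded sets. If $\bar u$ has a cohort multiplier with $\beta=1$, then (B) holds.*

*Proof.* Here (4) is an ordinary differential equation. The costate of problem (8) satisfies

$$-dp_\tau=(\ell_y-\mathcal A^*p_\tau)\,dt+(\tau-t)^\gamma\,\Xi^*d\nu,$$

with a bounded final value. Its supremum and its variation are bounded uniformly in $\tau$. The first order condition says that $\bar u_\tau(t)$ minimizes $\ell+(p_\tau,f-\mathcal AY_\tau)_H$ over $K$, for a.a. $t$. By strong convexity, this minimizer depends in a Lipschitz way on $(t,a,Y_\tau,p_\tau)$. Hence $\bar u_\tau$ and $\dot Y_\tau$ have uniformly bounded variation.

The function $\tilde c(a):=(A-a)^\gamma c(a)$ vanishes at $A$, and its derivative has bounded variation. Therefore

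$$\dot B(t)=\dot y_1(t)+\tilde c(0)B(t)+\int_t^{t+A}\frac d{dt}\big[\tilde c(a)Y_\tau(t)\big]\,d\tau.$$

The first two terms are Lipschitz. The integrand, extended by zero outside $I_\tau$, has uniformly bounded variation in $t$. $\square$

An example is scalar harvesting, where $\mathcal A$ is a mortality rate plus $u$, $f=0$ and $K=[0,u_{\max}]$. A floor on the total population corresponds to $\xi=-1$, and then $(\xi,z_\tau(\tau))=Y_\tau(\tau)\int_{I_\tau}w_\tau$. Suppose the population density is bounded away from zero. The exit condition then holds if the cohorts leaving near $t_0$ spend a uniformly positive time at a uniformly positive distance from both control bounds.

## 5. A HEAT EQUATION WITH REMOTE CONTROL

We now determine, for one model, the sets that multipliers can charge. Let $\Omega\subset\mathbb R^n$ be bounded, smooth and connected, and let $\mathcal O\subset\Omega$ be open and nonempty. Take $0\ne\xi\in C_c^\infty(\Omega\setminus\overline{\mathcal O})$, $V=H_0^1(\Omega)$, $H=L^2(\Omega)$ and $U=K=L^2(\mathcal O)$. We minimize $\frac12\int_D\|u\|_U^2$ subject to

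$$y_t+y_a-\Delta y=\mathbf 1_{\mathcal O}u,\qquad y(0,\cdot)=0,\quad y(\cdot,0)=0,\qquad\int_0^A(A-a)^\gamma(\xi,y(t,a))_H\,da\le M(t). \tag{17}$$

By a *multiplier of* (17) we mean a measure $\mu$ such that $(1,\mu)$ is a Lagrange multiplier at the solution.

**Theorem 5.1.** *Let $\gamma\ge0$.*

*(i) If $M\in C^{1,1}$, every multiplier of (17) has finite $\gamma$-energy on compact subsets of $(0,T)$.*

*(ii) Let $\varrho$ be a finite nonnegative measure with compact support in $(0,T)$. Assume that its density is bounded if $\gamma=0$, and that $k_\gamma*\varrho$ is bounded if $\gamma>0$. Then $\varrho$ is the unique multiplier of (17) for some $M\in C^{1,1}$. For $\gamma>1/2$ the boundedness assumption is automatic.*

*(iii) A compact set $S\subset(0,T)$ is charged by a multiplier of (17), for some $M\in C^{1,1}$, if and only if $S$ carries a nonzero measure of finite $\gamma$-energy.*

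For $0<\gamma<1/2$, Frostman's theorem [18, Chapter 8] translates (iii) into Hausdorff dimension. Dimension at least $1-2\gamma$ is necessary, and any larger dimension is sufficient.

*Proof.* Let $\varphi(s):=(e^{s\Delta}\xi)|_{\mathcal O}$ for $s\ge0$, and $\varphi(s):=0$ for $s<0$. All the functions $\Delta^j\xi$ vanish on $\mathcal O$, so $\varphi\in C^\infty(\mathbb R;U)$. For $s>0$, $e^{s\Delta}\xi$ is nonzero and real analytic in $\Omega$, so $\varphi(s)\ne0$. The output of a cohort is

$$\Gamma_\tau(t)=\int_{I_\tau}(\varphi(t-s),u_\tau(s))_U\,ds. \tag{18}$$

(i) Formula (18) gives (O). The exit condition holds everywhere in $(0,T)$, with $w_\tau(s):=\varphi(\tau-s)/\|\xi\|_H$. Apply Remark 3.3 and Theorem 4.2(i), and note that $k_\gamma$ is bounded away from the origin.

(ii) For $\mu=\varrho$, the Lagrangian is minimized by the bounded control

$$\bar u_\tau(s):=-\int(\tau-t)_+^\gamma\,\varphi(t-s)\,d\varrho(t). \tag{19}$$

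This formula vanishes for $s>\omega_\tau$. We claim that the corresponding $Z$ is $C^{1,1}$.

Use (18) to define $\Gamma_\tau(t)$ for all $t\in[0,T]$. Its derivatives in $t$ are bounded uniformly in $\tau$. By (19), for $\tau<\tau'$,

$$|\Gamma_{\tau'}(t)-\Gamma_\tau(t)|\le C\big(\tau'-\tau+P(\tau')-P(\tau)\big). \tag{20}$$

Let $\sigma_\gamma$ be the Dirac mass at $0$ if $\gamma=0$, and the measure $\gamma x^{\gamma-1}dx$ on $[0,A]$ otherwise. Differentiating (6) gives

$$\dot Z(t)=\int_t^{t+A}(\tau-t)^\gamma\,\dot\Gamma_\tau(t)\,d\tau-\int\Gamma_{t+x}(t)\,d\sigma_\gamma(x).$$

The first term is Lipschitz. By (20), the second is Lipschitz if $\Pi(t):=\int P(t+x)\,d\sigma_\gamma(x)$ is. For $\gamma=0$ we have $\Pi=P$, which is Lipschitz by assumption. For $\gamma>0$, (11) gives

$$0\le\dot\Pi(t)=\gamma^2\iint_{(t'-t)_+<x<A}x^{\gamma-1}(t+x-t')^{\gamma-1}\,dx\,d\varrho(t')\le C\,(k_\gamma*\varrho)(t).$$

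This proves the claim.

Take $M:=Z+g$, where $g\ge0$ is smooth and vanishes exactly on $\operatorname{supp}\varrho$. Then $\bar u$ is feasible and complementarity holds. So $\bar u$ is the unique solution, and $\varrho$ is a multiplier.

Any other multiplier $\mu$ is supported in $\operatorname{supp}\varrho$ and also satisfies (19). Put $\varphi_1(s):=(\varphi(s),\varphi(1))_U$. For a.a. $\tau$,

$$\int\varphi_1(t-s)(\tau-t)_+^\gamma\,d(\mu-\varrho)(t)=0\qquad\text{for all }s\ge\alpha_\tau.$$

The function $\varphi_1$ is analytic and not identically zero on $(0,\infty)$, so its support starts at $0$. By Titchmarsh's theorem [21], the upper endpoints of the supports add under convolution. Hence $\mu=\varrho$ on $(\alpha_\tau,\omega_\tau)$, and these intervals cover $(0,T)$.

(iii) Necessity follows from (i). For sufficiency when $\gamma=0$, apply (ii) to Lebesgue measure on $S$.

Let $\gamma>0$, and let $\varrho_0\ne0$ be carried by $S$ and have finite energy. For large $L$, the set $S':=\{t\in S:k_\gamma*\varrho_0(t)\le L\}$ has positive $\varrho_0$-measure. It is compact by lower semicontinuity. Put $\varrho:=\varrho_0|_{S'}$. If $t^*$ is a point of $S'$ nearest to $t$, then $|t^*-t'|\le2|t-t'|$ for all $t'\in S'$. Thus

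$$k_\gamma*\varrho(t)\le C\,k_\gamma*\varrho(t^*)\le CL,$$

and (ii) applies. $\square$

*Remark 5.2.* Remove the age variable from (17), so that the constraint reads $(\xi,y(t))_H\le M(t)$. The control $-\int\varphi(t-s)\,d\varrho(t)$ then has a $C^\infty$ output for every $\varrho$. The construction above shows that every finite nonnegative measure with compact support in $(0,T)$ is a multiplier for some $M\in C^\infty$. The regularity in Theorem 5.1(i) is therefore due to the age structure.

## 6. TWO NONCONVEX EXAMPLES

We show that Theorem 4.2 fails with any exponent larger than $2$, and that it fails for arbitrary Lagrange multipliers.

**6.1. Common construction.** Let $\gamma=0$, $c=0$, $A=1$, $T=2$ and $t_0=3/2\notin\Sigma$. Take

$$V=H=\mathbb R^3,\quad K=\mathbb R\times[0,1],\quad\mathcal A=0,\quad f=(u_1,u_2,0),\quad\xi=(1,0,0).$$

The exit condition holds everywhere in $(0,T)$, with $w_\tau=(1,0)$. Given an integer $k\ge1$ and polynomials $Q,\Psi$, set $b_\tau=(0,0,Q(\tau))$, $\ell=\frac12|u|^2$, $h_0=0$ and

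$$h_1(x)=-x_1x_2^k+\tfrac12x_2^{2k}-\tfrac12x_2^2+\Psi(x_2,x_3).$$

Let $X:[0,T]\to[0,1]$ be nondecreasing, right-continuous and zero on $[0,t_0)$. Define $\mu$ by $P=\frac12X^k$ on $[0,T]$, and put

$$\bar u_\tau(t):=\begin{cases}(P(t)+P(\tau),\ X(\tau)),&\tau<T,\\ (P(t)-P(\tau),\ 0),&\tau>T.\end{cases}$$

The outflow is $\Gamma_t(t)=P(t)+\int_0^tP$. Therefore

$$\dot Z(t)=\int_t^{t+1}\operatorname{sign}(T-\tau)P(\tau)\,d\tau-\int_0^tP(\tau)\,d\tau,$$

which is Lipschitz. So $M:=Z+(t_0-t)_+^2$ is regular, (H1)-(H3) hold, and the contact set is $[t_0,T]$.

Let $(\beta,\mu')$ be any Lagrange multiplier at $\bar u$. Stationarity in $u_1$ for the cohorts $\tau>T$ gives $\mu'((t,T])=\beta\mu((t,T])$ for $1<t<2$. Hence $\beta=1$ and $\mu'=\mu$.

For this multiplier, the running cost in $\mathcal L_\tau$ is $\frac12|v|^2+(P(\tau)-P(t))v_1$. For $\tau>T$, $\bar u_\tau$ is the minimizer. For $\tau<T$, let $L:=|I_\tau|\le1$ and fix $x_2=\int v_2$. The best control is then $v=(x_2^k-P(\tau)+P(t),\ x_2/L)$. Up to a constant, its value is

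$$\Phi_\tau(x_2)+\tfrac{1-L}2\big(x_2^{2k}+x_2^2/L\big),$$

where

$$\Phi_\tau(x_2):=\Psi(x_2,Q(\tau))+\lambda_\tau x_2^k,\qquad\lambda_\tau:=\int_{I_\tau}(P(\tau)-P(t))\,dt.$$

The added term is nonnegative and vanishes at $x_2=X(\tau)$. It remains to check whether $X(\tau)$ minimizes $\Phi_\tau$.

**6.2. Optimality of the exponent.**

**Proposition 6.1.** *For every $p>2$, one of these problems has a global solution whose unique multiplier has a density that is not in $L^p$ near $t_0$.*

*Proof.* Let $k\ge2$, $\varkappa:=k/(2k-1)$ and $\rho:=\tau-t_0$. Take

$$X=\rho_+^{1/(2k-1)},\qquad\Psi=\tfrac12x_2^{2k}-x_2x_3,\qquad Q=\frac{3k}2\rho-\frac{k\rho^2}{2(1+\varkappa)}.$$

Then $\Phi_\tau$ is convex on $[0,1]$. For $\rho<0$ we have $Q<0$ and $\lambda_\tau=0$, so the minimum is at $0$. For $\rho>0$,

$$\lambda_\tau=\frac{\rho^\varkappa}2-\frac{\rho^{1+\varkappa}}{2(1+\varkappa)},\qquad\Phi_\tau'(X(\tau))=k\rho+k\lambda_\tau\rho^{1-\varkappa}-Q=0.$$

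So $\bar u$ minimizes the Lagrangian and is a global solution. The density of $\mu$ is $\frac\varkappa2(t-t_0)^{\varkappa-1}$ for $t>t_0$. It is not in $L^p$ when $p\ge2+1/(k-1)$. $\square$

**6.3. Local solutions in $L^\infty$.**

**Proposition 6.2.** *One of these problems has a local solution for the $L^\infty$ norm whose unique multiplier is $\frac12\delta_{t_0}$.*

*Proof.* Take $k=1$, $X=\mathbf 1_{[t_0,T]}$, $Q=0$ and $\Psi=x_2(1-x_2)$. For $\tau<t_0$, the minimum of $\Phi_\tau$ on $[0,1]$ is attained at $0$. For $t_0<\tau<T$ we have $\lambda_\tau\le1/2$, and

$$\Phi_\tau(x_2)-\Phi_\tau(1)=(1-x_2)(x_2-\lambda_\tau)\ge0\quad\text{on }[1/2,1].$$

So $\bar u$ minimizes the Lagrangian among the controls within uniform distance $1/2$ of it, and it is a local solution. $\square$

In both examples the constraint is of first order along the characteristics and the running cost is strongly convex. Even then, the first order conditions of [6] alone do not exclude atoms.

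## APPENDIX A. PARABOLIC ESTIMATES

Let $I$ be an interval of length at most $A$, and set $\mathcal Y:=C(I;H)\cap L^2(I;V)$. The following result is classical [17, Chapter 3].

**Proposition A.1.** *Let $\mathcal A:I\to L(V,V^*)$ be measurable, bounded and semicoercive. The equation $\dot Y+\mathcal AY=f$, with initial value $b$, has a unique solution, and*

$$\|Y\|_{\mathcal Y}\le C\big(\|b\|_H+\|f\|_{L^2(I;V^*)}\big).$$

*The constant depends only on $A$ and on the bounds for $\mathcal A$.*

Let $\pi$ range over a bounded subset of a normed space, containing $0$. We say that $F_\pi$ *has an expansion* if $\|F_\pi-F_0-F'\pi\|\le C|\pi|^2$ for a bounded linear map $F'$. This property is preserved by products and by pointwise composition with regular maps.

**Lemma A.2.** *Suppose that $(\mathcal A_\pi,f_\pi,b_\pi)$ has an expansion in $L^\infty(I;L(V,V^*))\times L^2(I;V^*)\times H$, and that $\mathcal A_\pi$ is uniformly semicoercive. Then the solution $Y_\pi$ has an expansion in $\mathcal Y$, with constants depending only on $A$ and on those of the data.*

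*Proof.* By Proposition A.1, $Y_\pi$ is bounded in $\mathcal Y$. The difference $Y_\pi-Y_0$ solves the equation for $\mathcal A_0$ with source $f_\pi-f_0-(\mathcal A_\pi-\mathcal A_0)Y_\pi$ and initial value $b_\pi-b_0$. Its norm is therefore at most $C|\pi|$.

Let $Y'\pi$ solve the equation for $\mathcal A_0$ with source $f'\pi-(\mathcal A'\pi)Y_0$ and initial value $b'\pi$. Then $Y_\pi-Y_0-Y'\pi$ solves it with data consisting of the remainders of the expansions and the term $-(\mathcal A_\pi-\mathcal A_0)(Y_\pi-Y_0)$. All of these have norm at most $C|\pi|^2$. $\square$
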